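# The exponential price of beating the 1/m rate in gradient LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient LASSO algorithm, a Frank–Wolfe method, has error $O(1/m)$ after $m$ iterations whatever the number $p$ of inputs. We determine what it costs to improve this rate by preset step sizes when the objective is $L$-smooth and strongly convex with condition number $\kappa$. The steps $2/(m+2)$ give error $O(1/m^2)$ on every polytope, with an explicit constant that does not depend on where the solution lies. On the $L_1$ ball this constant is $16L(6\kappa p)^p$. Our main result is that the exponential factor is unavoidable. For an absolute constant $c$, every $\kappa\ge p^c$, every $m\le\kappa^{p/c}$ and every monotone step sequence, some objective has error at least $(L/\kappa)\,m^{-1-c/\log\kappa}$. Hence the best constant in front of $L/m^2$ is $\kappa^{\Theta(p)}$, and the rate $1/m$ is attained up to a factor $m^{o(1)}$ with fewer than $\log m$ inputs.

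**Keywords:** Frank–Wolfe algorithm, LASSO, Lower bound, Open-loop step sizes, Polytopes

## 1. Introduction

LASSO (Tibshirani, 1996) estimates regression coefficients by minimizing a risk over an $L_1$ ball. Kim, Kim and Kim (2004) solve this problem, and its version with several constraints, without inverting any matrix. Their algorithm selects the signed input best aligned with the negative gradient and mixes it into the current fit. With one constraint, it is the method of Frank and Wolfe (1956). They prove an $O(1/m)$ bound that does not involve $p$, and they suggest that it is nearly optimal for algorithms of this kind. They also observe slow progress near the optimum, and the accompanying report (Kim, 2006) names faster rates as the next goal.

Two obstructions are known. The rate $1/m$ cannot be improved while $m$ is smaller than about $p$ (Jaggi, 2013). With line search, the error can exceed $m^{-1-\epsilon}$ infinitely often (Canon and Cullum, 1968; Wolfe, 1970). For strongly convex problems, the usual remedy is to add away steps, which remove weight from selected inputs. Accuracy $\epsilon$ on the $L_1$ ball then takes $\mathrm{poly}(p,\kappa)\log(1/\epsilon)$ iterations (Lacoste-Julien and Jaggi, 2015).

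When $m\gg p$, neither obstruction applies to the unmodified algorithm with preset steps (Dunn and Harshbarger, 1978), and such steps can be faster. Bach (2021) and Wirth, Kerdreux and Pokutta (2023) prove $O(1/m^2)$ on polytopes under strict complementarity. Harks (2026) derives rates for variational inequalities on polytopes from a cycling theorem, after a non-explicit entry time. These results concern a fixed instance and a waiting time that depends on it. Pokutta (2026) surveys the known rates and stresses the difference between fixed-instance and uniform statements. The recent lower bounds of Halbey et al. (2026) and Grimmer and Liu (2026) concern strongly convex sets.

This leaves two questions. Does the faster rate hold uniformly over all objectives with a given condition number? If so, does it begin after polynomially many iterations? We show that the answers are yes and no. To our knowledge, Theorem 1 is the first $m^{-2}$ bound for this algorithm on arbitrary polytopes that is uniform over the class. Theorem 4 shows that the error can stay near $1/m$ for exponentially many iterations. In the worst case, therefore, the dimension-free rate of Kim, Kim and Kim is nearly sharp already in logarithmic dimension, and no monotone schedule can replace away steps.

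Several ideas have antecedents. The induction over subspaces in Section 4 is in the spirit of the perceptron cycling theorem (Block and Levin, 1970) and the error diffusion theorem of Adler et al. (2005). The cascade in Section 5 imitates a voltage multiplier, and its projection steps are the catching-up scheme of Moreau (1977). Bolte, Combettes and Pauwels (2024) also fit a convex function to a prescribed Frank–Wolfe trajectory.

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 lists what remains open.

## 2. The set-up

Let $\mathcal Z^1,\dots,\mathcal Z^d$ be finite subsets of a Euclidean space, and let $\mathcal S=\sum_l\operatorname{conv}\mathcal Z^l$. We minimize a cost $C$ over $\mathcal S$. We assume that for all points $\mathbf F,\mathbf G$ of the space,

$$\frac\mu2\|\mathbf G-\mathbf F\|^2\le C(\mathbf G)-C(\mathbf F)-\langle\nabla C(\mathbf F),\mathbf G-\mathbf F\rangle\le\frac L2\|\mathbf G-\mathbf F\|^2,\tag{1}$$

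where $\mu>0$. Put $\kappa=L/\mu$, $C^*=\min_{\mathcal S}C$ and $\Delta C=C-C^*$.

Let $D=\sum_l\operatorname{diam}\mathcal Z^l$. Let $\mathcal E$ be the set of nonzero differences of two points in the same $\mathcal Z^l$, and let $r$ be the dimension of its span. Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $\mathcal E$, including $\{0\}$. Define

$$\chi=\min\{\operatorname{dist}(\mathbf a,V)/\|\mathbf a\|:\ V\in\mathcal V,\ \mathbf a\in\mathcal E\setminus V\}\in(0,1].$$

**Example 1.** *The $L_1$ ball.* Take $d=1$ and $\mathcal Z^1=\{\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$, so that $D=2$ and $r=p$. Each $V^\perp$ is cut out by equations $x_i=\pm x_j$ or $x_i=0$, and is therefore spanned by vectors with entries in $\{0,\pm1\}$. If $\mathbf a\in\mathcal E\setminus V$, its inner product with one of them has absolute value at least $\|\mathbf a\|/\sqrt2$. Hence $\chi^2\ge1/(2p)$.

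**Example 2.** *Generalized LASSO.* Let $\mathbf F$ be the vector of fitted values, and let $\mathcal Z^l$ consist of the inputs in the $l$-th constraint multiplied by $\pm\lambda_l$. Then $r$ is at most the number of fitted values, however large $p$ is. The square loss satisfies (1) with $\kappa=1$. The logistic loss, and the multiclass logistic loss with a baseline class, satisfy (1) after adding $(\|\mathbf F\|-R)_+^2$ with $R=\max_{\mathcal S}\|\mathbf F\|$. This term does not change the cost or its gradient on $\mathcal S$.

## 3. The gradient algorithm with preset steps

A *preset rule* is a sequence with $\alpha_0=1$ and $0<\alpha_t<1$ for $t\ge1$. It may depend on the horizon, $\mathcal S$, $L$ and $\mu$.

> 1. Start from $\mathbf F_0\in\mathcal S$. For LASSO, $\mathbf F_0=0$.
> 2. For $t=0,\dots,m-1$:
>    - (a) For each $l$, find $\mathbf v_t^l\in\mathcal Z^l$ minimizing $\langle\nabla C(\mathbf F_t),\cdot\rangle$, and put $\mathbf v_t=\sum_l\mathbf v_t^l$.
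>    - (b) Set $\mathbf F_{t+1}=(1-\alpha_t)\mathbf F_t+\alpha_t\mathbf v_t$.
> 3. Return $\mathbf F_m$.

Figure 1: The gradient algorithm with preset steps

For $d=1$, this is the algorithm of Kim, Kim and Kim with $\alpha_t$ in place of the line search.

## 4. Convergence Analysis

Let $\Gamma=3\kappa/\chi^2$, $\gamma_0=0$ and $\gamma_{t+1}=\max\{\alpha_t^2,(1-\alpha_t)\gamma_t\}$.

**Theorem 1** *For every cost satisfying (1), every preset rule and every $m\ge1$,*

$$\Delta C(\mathbf F_m)\le LD^2\,\Gamma^r\gamma_m .$$

*For $\alpha_t=2/(t+2)$ this is at most $4LD^2\Gamma^r/m^2$. On the $L_1$ ball, the latter is at most $16L(6\kappa p)^p/m^2$.*

The proof uses two lemmas. For $V\in\mathcal V$, let $\mathbf F_V$ minimize $C$ on $\mathbf F+V$, and put $C_V(\mathbf F)=C(\mathbf F_V)$. The vector $\nabla C(\mathbf F_V)$ is orthogonal to $V$, so it is a subgradient of $C_V$ at $\mathbf F$. Set $b_k=LD^2(\Gamma^k-1)$ and

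$$\Psi(\mathbf F,\gamma)=\max_{V\in\mathcal V}\big\{C_V(\mathbf F)-C^*-(b_r-b_{\dim V})\gamma\big\}.$$

In both lemmas, $V$ attains the maximum in $\Psi(\mathbf F_{t+1},\gamma_{t+1})$, and $\mathbf g=\nabla C((\mathbf F_{t+1})_V)$.

**Lemma 2** *The point $\mathbf v_t$ minimizes $\langle\mathbf g,\cdot\rangle$ over $\mathcal S$.*

**Proof.** Write $k=\dim V$ and $\gamma=\gamma_{t+1}$. Comparing $V$ with $\{0\}$ gives $C(\mathbf F_{t+1})-C_V(\mathbf F_{t+1})\le b_k\gamma$. For a convex $L$-smooth function, the middle term of (1) is at least $\|\nabla C(\mathbf G)-\nabla C(\mathbf F)\|^2/(2L)$. Since $\mathbf g\perp V$, it follows that $\|\nabla C(\mathbf F_{t+1})-\mathbf g\|^2\le2Lb_k\gamma$. Also $\|\mathbf F_{t+1}-\mathbf F_t\|\le D\sqrt\gamma$. Therefore

$$\epsilon^2:=\|\nabla C(\mathbf F_t)-\mathbf g\|^2\le2L(LD^2+2b_k)\gamma .$$

If the lemma fails, there are $l$ and $\mathbf a\in\mathcal Z^l-\mathbf v_t^l$ with $\langle\mathbf g,\mathbf a\rangle<0\le\langle\nabla C(\mathbf F_t),\mathbf a\rangle$. Then $\mathbf a\notin V$ and $|\langle\mathbf g,\mathbf a\rangle|\le\epsilon\|\mathbf a\|$. The projection of $\mathbf g$ on $V'=V+\mathbb R\mathbf a$ thus has norm at most $\epsilon/\chi$. By strong convexity,

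$$C_V(\mathbf F_{t+1})-C_{V'}(\mathbf F_{t+1})\le\frac{\epsilon^2}{2\mu\chi^2}\le\frac\kappa{\chi^2}(LD^2+2b_k)\gamma<(b_{k+1}-b_k)\gamma .$$

So $V'$ gives a larger value in $\Psi$ than $V$, a contradiction. ■

**Lemma 3** $\Psi(\mathbf F_{t+1},\gamma_{t+1})\le(1-\alpha_t)\Psi(\mathbf F_t,\gamma_t)$.

**Proof.** Let $\mathbf F^*$ be the solution. The subgradient inequality and Lemma 2 give

$$(1-\alpha_t)C_V(\mathbf F_t)+\alpha_tC_V(\mathbf F^*)\ge C_V(\mathbf F_{t+1})+\alpha_t\langle\mathbf g,\mathbf F^*-\mathbf v_t\rangle\ge C_V(\mathbf F_{t+1}).$$

Now use $C_V(\mathbf F^*)\le C^*$, $b_r\ge b_{\dim V}$ and $\gamma_{t+1}\ge(1-\alpha_t)\gamma_t$. ■

**Proof of Theorem 1.** Since $\alpha_0=1$, Lemma 3 gives $\Psi(\mathbf F_m,\gamma_m)\le0$ for $m\ge1$. Taking $V=\{0\}$ yields $\Delta C(\mathbf F_m)\le b_r\gamma_m$. For $\alpha_t=2/(t+2)$, induction gives $\gamma_m\le4/(m(m+1))$. The last claim follows from Example 1. ■

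**Remark.** The classical analysis leads to the recursion for $\gamma_t$ with a sum in place of the maximum, and hence to the bound $2LD^2/(m+2)$. Theorem 1 says that on a polytope the discretization errors stop accumulating.

## 5. A lower bound

From now on, $\mathcal S$ is the $L_1$ ball of Example 1 and $\mathbf F_0=0$.

**Theorem 4** *There is an absolute constant $c$ with the following property. Let $p\ge3$, $\kappa=L/\mu\ge p^c$ and $1\le m\le\kappa^{p/c}$. Take any preset rule for which $\alpha_0,\dots,\alpha_{m-1}$ is monotone, or consists of at most $\kappa^{1/c}$ consecutive monotone runs. Then there is an infinitely differentiable cost satisfying (1) such that, however ties are broken,*

$$\Delta C(\mathbf F_m)\ge\mu\,m^{-1-c/\log\kappa}.$$

Lemma 5 builds a well-conditioned quadratic in which small, well-timed errors in the choice of vertex are amplified exponentially. Lemma 6 allows us to modify the cost so that these choices become exact. Throughout, $1/\theta$ is a power of two, and numerical inequalities are meant for $\theta$ below a suitable absolute constant.

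### 5.1 A cascade

Let $K\ge1$ with $2K+1\le1/\theta$. A vector $u\in\mathbb R^{2K+1}$ has a coordinate $u_0$ at level $0$ and two coordinates $u_k^\pm$ at each level $k=1,\dots,K$. Define the linear forms

$$w_0=u_0,\qquad w_k=\theta(u_k^++u_k^-),\qquad y_k=u_k^+-u_k^-,\qquad h_k=y_k-w_{k-1}\qquad(1\le k\le K).$$

Put $h_{K+1}=0$ and $s_k=w_k-h_{k+1}$ for $0\le k\le K$. Define the symmetric matrix $H$ by

$$\|u\|_H^2=u^\top Hu=\sum_{k=0}^Kw_k^2+\sum_{k=1}^Kh_k^2 .$$

The inequalities $h_k^2\le2y_k^2+2w_{k-1}^2$ and $y_k^2\le2h_k^2+2w_{k-1}^2$ give $\theta^2I\preceq H\preceq4I$, whatever $K$ is. The entries of $Hu$ are $s_0$ and $\theta s_k\pm h_k$. Hence

$$\mathcal K:=\{u:Hu\ge0\}=\{u:\ s_0\ge0,\ |h_k|\le\theta s_k\text{ for }1\le k\le K\}.$$

The mechanism is as follows. When $w_{k-1}$ moves far enough in either direction, one coordinate of level $k$ acquires a negative derivative and is selected. Either selection raises $w_k$. Switching the oscillation of $w_{k-1}$ on and off therefore produces a slower and larger oscillation of $w_k$.

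Set

$$a=\tfrac1{64},\qquad A_k=(a/\theta)^k,\qquad\tau_k=\theta^{-2k-2},\qquad\nu_k=A_k/\tau_k=\theta^2(a\theta)^k\ \ (k<K),\qquad\nu_K=0 .$$

Let $\rho$ have entries $\rho_0=\nu_0$ and $\rho_k^\pm=\nu_k/(2\theta)$, so that $\|\rho\|_1\le2\theta^2$.

**Lemma 5** *Let $u^{(0)}\in\mathcal K$ and $\|u^{(0)}\|_H\le R$, where $R\ge1$. There are an integer $1\le T\le5R/\nu_{K-1}+4\tau_K$ and points $u^{(1)},\dots,u^{(T)}\in\mathcal K$ with $w_K(u^{(T)})\ge A_K$, such that the vectors $\pi^{(i)}=u^{(i+1)}-u^{(i)}+\rho$ satisfy:*

*(i) $\pi^{(i)}\ge0$, $\|\pi^{(i)}\|_1\le1/4$ and $\|u^{(i+1)}-u^{(i)}\|_H\le4\theta^2$;*

*(ii) if $\pi^{(i)}_j>0$, then $(Hu^{(i+1)})_j\le2$.*

**Proof.** *The two moves.* From $u\in\mathcal K$, move to the $H$-projection $u'$ of $u-\rho+\delta\mathbf e_0$ on $\mathcal K$. Call the move a *rest* if $\delta=0$ and a *drive* if $\delta=2\nu_0$. The optimality conditions give

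$$\pi:=u'-u+\rho=\delta\mathbf e_0+\lambda,\qquad\lambda\ge0,\qquad\lambda_j(Hu')_j=0 .\tag{2}$$

Projection is nonexpansive, so $\|u'-u\|_H\le4\theta^2$ and $\|\pi\|_1\le4\sqrt\theta+2\theta^2$. This proves (i). It also shows that one move changes each $s_k$ by at most $6\theta^2$.

In one move, $w_0$ changes by $\pi_0-\nu_0$. For $k\ge1$,

$$w_k\text{ changes by }\theta(\pi_k^++\pi_k^-)-\nu_k,\qquad y_k\text{ changes by }\pi_k^+-\pi_k^- .\tag{3}$$

*Estimates for rests.* Let $\Lambda(u)=\rho^\top Hu=\sum_k\nu_ks_k$, which is nonnegative on $\mathcal K$. A rest satisfies

$$\Lambda(u')-\Lambda(z)\le\langle u-u',u'-z\rangle_H\qquad(z\in\mathcal K).\tag{4}$$

Taking $z=u$ shows that a rest lowers $\Lambda$ by at least $\|u'-u\|_H^2$. The right side of (4) is at most $(\|u-z\|_H^2-\|u'-z\|_H^2)/2$. Summing, after $i$ rests from $u$ we have

$$\Lambda\le\Lambda(z)+\|u-z\|_H^2/(2i).\tag{5}$$

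The forms $s_0,\dots,s_K,h_1,\dots,h_K$ are a coordinate system. Let $u^{[j]}\in\mathcal K$ be obtained from $u$ by setting those with index at most $j$ to zero. Then

$$\|u-u^{[j]}\|_H\le(1+2\theta)\sum_{k\le j}s_k .\tag{6}$$

Suppose $s_j\le2A_j$ for all $j<K$. We claim that for $k<K$,

$$\tau_k\text{ consecutive rests have total }H\text{-length at most }4A_k/a.\tag{7}$$

Indeed, $\nu_jA_j=\theta^2a^{2j}$ for $j<K$, so initially $\Lambda\le3\nu_0A_0$. By Cauchy–Schwarz, the first $\tau_0$ rests have length at most $\sqrt3A_0$. Next, $\Lambda(u^{[j]})\le\nu_jA_j/2$ and $\|u-u^{[j]}\|_H\le3A_j$. So (5) gives $\Lambda\le5\nu_jA_j$ after $\tau_j$ rests. The rests between times $\tau_j$ and $\tau_{j+1}$ thus have length at most $(5\tau_{j+1}\nu_jA_j)^{1/2}=\sqrt5A_{j+1}/a$. Summing over $j<k$ proves (7).

*First phase.* Write $\nu=\nu_{K-1}$. If a rest ends with $\Lambda(u')>0$, then (4) and (6) with $z=(u')^{[K-1]}$ give $\|u-u'\|_H\ge\nu/2$. Such a rest lowers $\Lambda$ by at least $\nu^2/4$. By (5) with $z=0$, we have $\Lambda\le R\nu/2$ after $\lceil R/\nu\rceil$ rests. After $\lceil2R/\nu\rceil$ more, $\Lambda=0$, so $s_k=0$ for all $k<K$. This phase has at most $5R/\nu$ moves.

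*Second phase.* Each level $k<K$ is *open* or *closed*, and all start open. An open level closes when $s_k\ge A_k$, and a closed level reopens when $s_k\le A_k/2$. We drive when all levels are open and rest otherwise. We stop as soon as $w_K=s_K\ge A_K$, which may happen before any move.

If the phase is not empty, we show by induction on time that

$$s_k\le2A_k\text{ for all }k\le K,\quad\text{and a closed level }k\text{ reopens within }\tau_k\text{ moves}.\tag{8}$$

Assume this up to the present time, and make one move. Then $|w_k-s_k|\le\theta s_{k+1}\le3aA_k$ for $k<K$, up to and including the new time. If level $k$ was open, or $k=K$, then now $s_k\le A_k+6\theta^2$.

Otherwise level $k$ closed $i\le\tau_k$ moves ago. All these moves were rests ending with $s_k>0$. For $k=0$, (2) gives $\pi_0=0$ in each of them. For $k\ge1$, (2) shows that at most one of $\pi_k^\pm$ is positive in each. Their sum is then the absolute change in $y_k=h_k+w_{k-1}$, which is at most $\sqrt2\|u'-u\|_H$. By (3) and (7),

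$$s_k\le A_k(1+6\theta^2+6a+6\theta/a)-i\nu_k\le\tfrac54A_k-i\nu_k .$$

Since $\tau_k\nu_k=A_k$, this proves (8). Property (ii) follows from (2) and $s_0\le2$. We also obtain

$$-2aA_k\le w_k\le(2+2a)A_k\qquad(0\le k\le K).\tag{9}$$

*Duration.* We show by induction on $k$ that this phase cannot contain $4\tau_k$ consecutive moves made with levels $k,\dots,K-1$ all open. For $k=0$ these moves would be drives and would raise $w_0$ by at least $4A_0$, contradicting (9).

Assume the claim for some $k<K$. Consider $8\tau_k$ consecutive moves made with levels $k+1,\dots,K-1$ open. By the claim and (8), level $k$ closes and then reopens during these moves. Between the two events, $s_k$ falls by at least $A_k/2$. Since $y_{k+1}=s_k+2h_{k+1}$ and $|h_{k+1}|\le2aA_k$, the form $y_{k+1}$ changes by at least $A_k/4$. By (3), the $8\tau_k$ moves raise $w_{k+1}$ by at least

$$\theta A_k/4-8\tau_k\nu_{k+1}\ge\theta A_k/8 .$$

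A run of $4\tau_{k+1}$ moves consists of $1/(2\theta^2)$ such blocks. It would raise $w_{k+1}$ by at least $A_k/(16\theta)=4A_{k+1}$, contradicting (9). This completes the induction. The case $k=K$ says that the phase ends within $4\tau_K$ moves. ■

### 5.2 Prescribing gradients

**Lemma 6** *There is an absolute constant $c_0$ such that the following holds. Let $M\succ0$, let finitely many points $x_i$ have mutual $M$-distances larger than $2\eta$, and let $\|\xi_i\|_{M^{-1}}\le\eta/c_0$. Then some infinitely differentiable $\phi$ vanishes outside the $M$-balls of radius $\eta$ around these points and satisfies*

$$\nabla\phi(x_i)=\xi_i,\qquad-M/4\preceq\nabla^2\phi\preceq M/4,\qquad|\phi|\le\eta\max_i\|\xi_i\|_{M^{-1}} .$$

**Proof.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Take

$$\phi(x)=\sum_i\langle\xi_i,x-x_i\rangle\,\zeta(\|x-x_i\|_M^2/\eta^2).$$

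The terms have disjoint supports. In the norm of $M$, the Hessian of the $i$-th term is at most an absolute constant times $\|\xi_i\|_{M^{-1}}/\eta$. ■

### 5.3 Proof of Theorem 4

Let $1/\theta$ be the largest power of two not exceeding $\kappa^{1/35}$. If $c$ is large enough, then $\theta$ is as small as needed and $\kappa\le\theta^{-40}$. Moreover $p\le1/\theta$, $m\le\theta^{-p/8}$, and the rule has at most $\theta^{-1/2}$ monotone runs.

**Step 1: Reduction to a simplex.** For a function $G$ on $\mathbb R^{p-1}$, consider the iteration

$$x_0=0,\qquad x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_t,\qquad v_t\in\operatorname*{arg\,min}_{v\in\{0,\mathbf e_1,\dots,\mathbf e_{p-1}\}}\langle\nabla G(x_t),v\rangle .\tag{10}$$

It suffices to find a smooth $G$ with $\frac12\theta^2I\preceq\nabla^2G\preceq2\theta^{-10}I$, and a point $x^*\ge0$ with $\|x^*\|_1\le1$, such that every run of (10) satisfies

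$$G(x_m)-G(x^*)\ge\theta^{23}\,m^{-1-12/\log_2(1/\theta)} .\tag{11}$$

To see this, let $x$ denote the first $p-1$ coordinates of $\mathbf F\in\mathbb R^p$, and let $\sigma$ be the sum of all $p$ coordinates. Put

$$C(\mathbf F)=L\theta^{12}\big\{G(x)+\tfrac12(\sigma-b)^2\big\}.$$

The quantities $\|x\|^2+\sigma^2$ and $\|\mathbf F\|^2$ agree within a factor $p+1$. So $L\theta^{16}I\preceq\nabla^2C\preceq LI$, and (1) holds. For large $b$, all partial derivatives of $C$ are negative on $\mathcal S$. The algorithm then selects only positive vertices, it follows (10), and $\sigma=1$ from time $1$ on. Compare $\mathbf F_m$ with the feasible point having $x=x^*$ and $\sigma=1$. Since $L\theta^{35}\ge\mu$, (11) gives the theorem.

We may also break ties as we wish. Suppose a finite run of (10) uses equal vertices at equal points. Apply Lemma 6 at its distinct points with $\xi=\epsilon(\mathbf 1-2v_t)$ and $\epsilon>0$ small. Each chosen vertex becomes the unique minimizer, while $G$ and its Hessian change arbitrarily little.

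**Step 2: A window of comparable steps.** Let $W_t=\prod_{t\le j<m}(1-\alpha_j)$ and $\omega_t=\alpha_tW_{t+1}=W_{t+1}-W_t>0$. Then $W_0=0$, $W_m=1$ and

$$W_tx_t=\sum_{s<t}\omega_sv_s .\tag{12}$$

Put $E=\sum_t\omega_t^2\ge1/m$. Steps with $\omega_t<1/(2m)$ contribute at most $E/2$. All other steps have $\alpha_t,W_{t+1}\ge1/(2m)$.

Cut each monotone run wherever $\lfloor\log_2\alpha_t\rfloor$ or $\lfloor\log_2W_{t+1}\rfloor$ changes. At most $\theta^{-1/2}(2\log_2(4m)+1)\le\theta^{-2}/2$ pieces contain a step of the second kind. So one piece $\mathcal I$ contributes at least $\theta^2E$. Let $N$ be its length and $\omega$ its smallest weight. Then

$$\omega\le\omega_t\le4\omega\quad(t\in\mathcal I),\qquad16N\omega^2\ge\theta^2E\ge\theta^2/m .\tag{13}$$

If $N\le\theta^{-20}$, take $G=\|x\|^2/2$ and $x^*=0$, and fix $t_1\in\mathcal I$. Choose $\mathbf e_1$ at time $0$, choose $\mathbf e_2$ at time $t_1$ if $t_1>0$, and choose $0$ at all other times. This is a run of (10) whose points have distinct first coordinates. It ends with $G(x_m)\ge\omega^2/2\ge\theta^{22}/(32m)$, and tie-breaking gives (11).

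Now assume $N>\theta^{-20}$, which forces $p>160$. Divide all $\omega_t$ and $W_t$ by $\omega$, keeping their names. The weights in $\mathcal I$ then lie in $[1,4]$, $W_m=1/\omega$, and $\sum_t\omega_t^2\le16N/\theta^2$.

**Step 3: The quadratic.** Let $K$ be the largest integer with $(a\theta)^{-K}\le\theta^8\sqrt N$. Then

$$1\le K\le\frac{\log_2m}{2\log_2(1/\theta)}\le\frac p{16},\qquad A_K\ge a^{2K}\theta^{10}\sqrt N .\tag{14}$$

Divide the $p-1$ coordinates into three groups, and define $x^*$ on each:

- $2K+1$ *cascade* coordinates, on which $x^*=\rho$;
- two *markers*, on which $x^*=0$;
- $J=p-2K-4\ge p/2$ *timers*, with $x^*_j=\theta^j$ for the $j$-th timer.

Let $M$ be block diagonal, equal to $H$ on the cascade and to $\theta^{-10}I$ elsewhere. Put $Q(x)=\frac12\|x-x^*\|_M^2$ and $U_t=W_t(x_t-x^*)$. Then $U_0=0$, $U_{t+1}=U_t+\omega_t(v_t-x^*)$ and $W_t\nabla Q(x_t)=MU_t$. We write $\bar U_t$ for the cascade part of $U_t$.

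First run (10) with $G=Q$. Call a time *free* if $\nabla Q(x_t)\ge0$. At a time that is not free, choose the first coordinate with the smallest derivative. At the first free time choose the first marker, and at later free times choose $0$.

These choices are minimizers, so $\langle MU_t,v_t-x^*\rangle\le0$. Hence

$$\|U_t\|_M^2\le4\theta^{-10}\sum_s\omega_s^2\le R^2,\qquad R:=8\theta^{-6}\sqrt N .$$

In particular $\|U_t\|_1\le R/\theta^2$. Each time in $\mathcal I$ that is not free raises the sum of the entries of $U_t$ by at least $1/2$. Since $4R/\theta^2\le32\theta^2N$, the first quarter of $\mathcal I$ contains a free time $t_1$.

Keep this run before $t_1$. At $t_1$, choose the second marker instead, which is also a minimizer. Put $W=W_{t_1+1}$. By the definition of $\mathcal I$, we have $W\le W_t\le2W$ whenever $t>t_1$ and $t-1\in\mathcal I$. It follows that $W\ge N/2$.

**Step 4: Following the cascade.** Since $t_1$ is free, $u^{(0)}=\bar U_{t_1}$ lies in $\mathcal K$. Apply Lemma 5. The choice of $K$ gives $T\le\theta N+4\theta^{14}N\le N/4$.

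For $t\ge t_1$, put $\ell_t=W_t-W_{t_1}$ and $i_t=\min\{\lfloor\ell_t\rfloor,T\}$. Let $t_2\in\mathcal I$ be the first time with $\ell_t\ge T$. For a cascade coordinate or timer $j$, let $Y_j(t)$ be the total weight of the steps in $[t_1,t)$ that choose $j$. Define

$$P_j(t)=\sum_{i<i_t}\pi_j^{(i)}\quad\text{(cascade)},\qquad P_j(t)=(x_j^*\ell_t-U_{t_1,j})_+\quad\text{(timers)}.$$

Call $j$ *due* if $Y_j(t)<P_j(t)$. A timer is due exactly when $x_{t,j}<x_j^*$. For $t_1<t<t_2$, prescribe $v_t$ by the first applicable rule:

1. If a timer is due, choose a timer with the smallest derivative of $Q$.
2. If a cascade coordinate is due, choose one such coordinate.
3. Choose $0$.

Only due coordinates are chosen, so $Y_j\le P_j+4$ throughout. Fix $t_1<t\le t_2$. Let $t^-\in[t_1,t]$ be the last time at which nothing was due, and put $\ell=\ell_t-\ell_{t^-}$. Between $t^-$ and $t$, the sum $\sum_jY_j$ grows by at least $\ell-4$, while $\sum_jP_j$ grows by at most $\ell/2+1/4$. Therefore $\ell-4\le4p+\ell/2+1/4$, and so $\ell\le9p$.

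This has three consequences. First, $\|\bar U_t-u^{(i_t)}\|_1\le8p$. Since $u^{(i_t)}\in\mathcal K$,

$$(H\bar U_t)_j\ge-32p\quad\text{for every cascade coordinate }j.\tag{15}$$

Second, a due cascade coordinate $j$ has $\pi_j^{(i)}>0$ for some $i_{t^-}\le i<i_t$. Lemma 5 gives $(Hu^{(i_t)})_j\le2+72p\theta^2\le3$, so

$$(H\bar U_t)_j\le33p\quad\text{if }j\text{ is due}.\tag{16}$$

Third, every timer satisfies $U_{t,j}\ge-9p\,x_j^*$. Since $W\ge18p$,

$$x_{t,j}\ge x_j^*/2\quad\text{for every timer }j.\tag{17}$$

For $t_1<t<t_2$, let $\xi_t$ vanish outside the cascade and have cascade entries $34p/W_t$, with the sign reversed at the chosen cascade coordinate if there is one. By (15) and (16), $v_t$ minimizes $\langle\nabla Q(x_t)+\xi_t,\cdot\rangle$ under each of the three rules. Also $\|\xi_t\|_{M^{-1}}\le\theta^{-3}/W$.

**Step 5: The timers separate the iterates.** Let $t_1<t<t'<t_2$ and $B=W_{t'}-W_t\in[1,N]$. Since $\theta^JN\le1/8$, some timer $j$ satisfies $\theta/8\le Bx_j^*\le1/8$. Let $Y$ be the weight given to $j$ during $[t,t')$. By (12),

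$$W_{t'}(x_{t',j}-x_{t,j})=Y-Bx_{t,j}.$$

If $Y=0$, (17) shows that the right side has absolute value at least $\theta/16$. If $Y>0$, then $Y\ge1$. In that case timer $j$ was below $x_j^*$ when it was first chosen in $[t,t')$, so $x_{t,j}\le2x_j^*$, and the right side is at least $3/4$. In both cases,

$$\|x_{t'}-x_t\|_M\ge\frac{\theta^{-4}}{32W}.$$

The second marker is at least $1/(2W)$ at these iterates. It is zero at $x^*$ and at $x_0,\dots,x_{t_1}$.

Apply Lemma 6 to the pairs $(x_t,\xi_t)$, $t_1<t<t_2$, with $\eta=\theta^{-4}/(100W)$. Its hypothesis on $\xi_t$ holds once $\theta\le1/(100c_0)$. The resulting $\phi$ vanishes near $x^*$ and near $x_0,\dots,x_{t_1}$. The whole trajectory up to $t_2$ is therefore a run of (10) for $Q+\phi$. This function and its gradient vanish at $x^*$, and its Hessian is at least $3M/4$. Hence $Q+\phi\ge3Q/4$.

The run uses equal vertices at equal points. Indeed, up to $t_1$ the choice at a time that is not free depends only on the point, and distinct free times have distinct values of the first marker. The later points are separated from all others. We can thus break ties as in Step 1. This gives a function $G$ with $M/2\preceq\nabla^2G\preceq2M$, arbitrarily close to $Q+\phi$, for which every run follows our trajectory up to $t_2$.

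**Step 6: The error survives.** Since $\nu_K=0$, the point $x^*$ vanishes on level $K$. By (12), the two entries of $U_t$ on that level never decrease, whatever is chosen after $t_2$. Thus

$$w_K(\bar U_m)\ge w_K(\bar U_{t_2})\ge A_K-8p\theta\ge A_K/2 .$$

As $x_m-x^*=\omega U_m$, we get $Q(x_m)\ge\omega^2A_K^2/8$. By (13) and (14),

$$G(x_m)-G(x^*)\ge\frac{\omega^2A_K^2}{16}\ge\frac{2^{-24K}\theta^{22}}{256\,m}\ge\theta^{23}\,m^{-1-12/\log_2(1/\theta)} .$$

This is (11). ■

**Remark.** Take $m=\lfloor\kappa^{p/c}\rfloor$ in Theorem 4 and compare with Theorem 1. For large $p$ and $\kappa\ge p^c$, the smallest $B$ such that the rule $2/(t+2)$ guarantees $\Delta C(\mathbf F_m)\le BL/m^2$ for all $m$ is

$$B=\kappa^{\Theta(p)} .$$

**Remark.** Take $\kappa=p^c$ and $m=p^p$. Then $p=o(\log m)$, $\kappa$ is polylogarithmic in $m$, and the error is at least $Lp^{-c}e^{-p}/m=L\,m^{-1-o(1)}$. So no rule covered by Theorem 4 has a guarantee of the form $L\,\mathrm{poly}(p,\kappa)\,m^{-1-\epsilon}$, for any $\epsilon>0$. On the same costs, away steps reach this accuracy in a number of iterations polylogarithmic in $m$.

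**Remark.** For the unperturbed quadratic $Q$, the prescribed vertices miss the minimum in (10) by at most $65p/W_t\le130p\,\alpha_t$. The lower bound therefore also holds for a least squares cost, along some run, if the search in Figure 1 may err by $L\alpha_t$. Tolerances of this order are standard (Jaggi, 2013).

## 6. Conclusions

Preset steps improve the rate of the gradient LASSO algorithm from $1/m$ to $1/m^2$, uniformly and without any nondegeneracy assumption. The best uniform constant is $\kappa^{\Theta(p)}$ for $\kappa\ge p^c$, and the error can remain near $1/m$ for exponentially many iterations. Changing the monotone schedule, or restarting it a moderate number of times, does not remove this delay.

We have not optimized $c$, and the value given by the proof is large. The hard cost depends on the horizon and the rule, and it is not quadratic. Three cases remain open: least squares with exact search, condition numbers that stay bounded as $p$ grows, and step rules that oscillate very often or adapt to the cost without enforcing descent.
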